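# Regret Analysis of a Projection-free Algorithm for Online Matrix Completion with Almost Dimension-free Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a projection-free algorithm for online matrix completion whose cost per observation is almost independent of the size of the matrix. The entries and the losses may be chosen by an adaptive adversary. Let $d$ be the number of rows plus the number of columns, and let $T\ge d$ be the number of rounds. We first prove that the regret against every bounded matrix of max-norm at most $\gamma$, where $\gamma\ge1$, is $\gamma\sqrt{dT}\,T^{o(1)}$, and that every round takes $(T/d)\,T^{o(1)}$ operations. The regret is minimax optimal up to the factor $T^{o(1)}$. Earlier methods with such a guarantee perform a spectral computation on all the data in every round. For $T=d^{1+o(1)}$, which is already enough to learn, the cost of a round falls from at least order $d$ to $d^{o(1)}$. We then apply the result to collaborative filtering, online max-cut and online gambling, to exponential family completion under adaptive sampling, and to mistake bounds for binary matrices.

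## 1 Introduction

We study the sequential prediction of the entries of a large matrix. In round $t=1,\dots,T$, a pair $(k_t,l_t)\in[m_1]\times[m_2]$ is revealed, the learner predicts $\hat y_t\in[-1,1]$, and a convex loss $f_t$ is revealed. The goal is a small regret

$$\mathcal R_T(\boldsymbol\theta):=\sum_{t=1}^T f_t(\hat y_t)-\sum_{t=1}^T f_t(\boldsymbol\theta_{k_t,l_t}) \tag{1}$$

against every matrix $\boldsymbol\theta\in[-1,1]^{m_1\times m_2}$ of low rank or small norm.

Projecting onto a trace-norm ball takes a full singular value decomposition. For this reason (Hazan and Kale, 2012) and (Lafond et al., 2015) turned to the Frank-Wolfe algorithm, which needs only the top singular vectors of an accumulated gradient. Even this step is expensive. One product with that gradient reads every entry observed so far, so each new rating triggers a pass over the data.

In practice one keeps a short vector for each row and each column, and a rating changes only two of these vectors (Recht and Ré, 2013). The known guarantees for such updates need assumptions such as random sampling, incoherence and a good initial point (Jin et al., 2016).

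Our goal is an algorithm that is about as cheap as a factor model and has the worst-case guarantee of the convex methods. It has two integer parameters $D,L\in[T]$ and three ingredients.

- **Copies.** A row is replaced by a fresh copy each time it has been used $D$ times, and likewise a column. In order of first use, row copies are numbered from $1$ and column copies from $T+1$. Round $t$ uses copies $i_t\le T<j_t$ and produces a scalar gradient $g_t\in[-1,1]$. For a set $S$ of rounds, define the $2T\times2T$ matrices

$$\boldsymbol A(S):=\sum_{s\in S}g_s\big(\boldsymbol e_{i_s}\boldsymbol e_{j_s}^\top+\boldsymbol e_{j_s}\boldsymbol e_{i_s}^\top\big),\qquad \boldsymbol N(S):=\sum_{s\in S}\big(\boldsymbol e_{i_s}\boldsymbol e_{i_s}^\top+\boldsymbol e_{j_s}\boldsymbol e_{j_s}^\top\big). \tag{2}$$

- **Time scales.** Let $b=\lceil T^{1/L}\rceil$. For $\ell=0,\dots,L$, cut $[T]$ into consecutive intervals of length $b^\ell$, the last one possibly shorter. These are the *$\ell$-windows*. For $\ell\ge1$, the $(\ell-1)$-windows inside an $\ell$-window are its *blocks*. The odd-numbered blocks form one *track* of level $\ell$, and the even-numbered blocks form another. Each round lies in exactly one track of each level. For a track $\mathcal T$ of level $\ell$, set

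$$\boldsymbol H_t(\mathcal T):=\eta_\ell\,\boldsymbol A(\mathcal T\cap[t])-\frac1{4D}\boldsymbol N(\mathcal T\cap[t]). \tag{3}$$

- **Sketches.** Each block of a track $\mathcal T$ receives a *sketch*

$$\boldsymbol V:=r^{-1/2}\,\phi(\boldsymbol H)\,\boldsymbol\Omega\in\mathbb R^{2T\times r}. \tag{4}$$

  Here $\boldsymbol H$ is the value of (3) at the end of the preceding block of $\mathcal T$, and $\boldsymbol H=\boldsymbol 0$ for the first block. The matrix $\boldsymbol\Omega$ is standard Gaussian and is drawn afresh once $\boldsymbol H$ is known. The function $\phi$ is the Taylor polynomial of degree $q$ of $x\mapsto e^{x/2}$.

The constants $\eta_\ell,\omega,q,r$ are fixed in (6). Below, $\boldsymbol u_i^\ell$ and $\boldsymbol v_i^\ell$ are the $i$th rows of $\boldsymbol U^\ell$ and $\boldsymbol V^\ell$.

---

**Algorithm 1** Multiscale Sketching (MS) Algorithm.

1: **for** $t=1,\dots,T$ **do**

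2: Receive $(k_t,l_t)$ and look up the copies $i=i_t$ and $j=j_t$.

3: For each $\ell\in[L]$: if $t$ opens a block of a level-$\ell$ track, let $\boldsymbol V^\ell$ be the sketch of that block and set $\boldsymbol U^\ell\leftarrow\boldsymbol 0$.

4: Compute the score

$$p_t=-\omega\sum_{\ell=1}^Lc_t^\ell,\qquad c_t^\ell=2\eta_\ell\langle\boldsymbol v_i^\ell,\boldsymbol v_j^\ell\rangle+8\eta_\ell^2\big(\langle\boldsymbol u_i^\ell,\boldsymbol v_j^\ell\rangle+\langle\boldsymbol v_i^\ell,\boldsymbol u_j^\ell\rangle\big). \tag{5}$$

5: Predict $\hat y_t=\max\{-1,\min\{1,p_t\}\}$ and receive $g_t'\in\partial f_t(\hat y_t)$.

6: Set $g_t=g_t'$ if $g_t'(p_t-\hat y_t)\ge0$, and $g_t=0$ otherwise.

7: For each $\ell\in[L]$: update $\boldsymbol u_i^\ell\leftarrow\boldsymbol u_i^\ell+g_t\boldsymbol v_j^\ell$ and $\boldsymbol u_j^\ell\leftarrow\boldsymbol u_j^\ell+g_t\boldsymbol v_i^\ell$.

8: **end for**

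---

The columns of (4) are softened versions of the Frank-Wolfe atom. Like that atom, they are computed from products of a sparse gradient sum with vectors. They are recomputed rarely on long windows and often on short ones. Between two refreshes, line 7 changes only two rows per level. The two tracks of a window alternate, so the next sketch of one can be prepared while the other is in use.

**Organization.** Section 2 states and proves the bounds on regret and cost. Section 3 derives consequences for three learning problems. Appendix A contains the remaining proofs and a lower bound.

**Notation.** We write $[n]=\{1,\dots,n\}$, $d=m_1+m_2$ and $m=m_1\wedge m_2$. The Euclidean and Frobenius norms are $\|\cdot\|_2$. The trace norm is $\|\cdot\|_{\sigma,1}$ and the operator norm is $\|\cdot\|_{\sigma,\infty}$. The max-norm $\gamma_2(\boldsymbol\theta)$ is the least $\gamma$ for which $\boldsymbol\theta=\boldsymbol F_1\boldsymbol F_2^\top$ with all rows of $\boldsymbol F_1$ and $\boldsymbol F_2$ of squared norm at most $\gamma$. Costs count arithmetic operations on real numbers and Gaussian draws.

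### 1.1 Contributions & Related Works

We assume only the following about the losses.

**H1.** *Each $f_t$ is convex on $[-1,1]$, and the subgradient given to the learner satisfies $|g_t'|\le1$.*

Under H1, the MS algorithm reaches average regret $\varepsilon$ against all bounded matrices of max-norm $\gamma$ after

$$d^{1+o(1)}\gamma^2/\varepsilon^2\ \text{ rounds, each of which costs }\ d^{o(1)}\gamma^2/\varepsilon^2,$$

whenever $1\le\gamma/\varepsilon\le d^{\mathcal O(1)}$. We know of no earlier algorithm with comparable regret for adversarially ordered entries whose cost per round is even sublinear in $d$.

Near-optimal regret in polynomial time is due to (Hazan et al., 2012), whose algorithm takes about $d^3$ operations per round. Related guarantees appear in (Cesa-Bianchi and Shamir, 2011; Christiano, 2014; Herbster et al., 2016). The closest regret bound to ours is that of (Foster et al., 2018), which scales with the trace norm and the square root of the largest row or column count.

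Another line of work replaces full decompositions by eigenvector or Lanczos computations (Rakhlin et al., 2012; Garber et al., 2015; Allen-Zhu and Li, 2017; Carmon et al., 2019). Like online Frank-Wolfe, these methods multiply by the accumulated gradient in every round. This costs order $t$ once $t$ distinct entries have been seen. Online Frank-Wolfe also faces an $\Omega(T^{3/4})$ regret barrier on general sets (Weibel et al., 2026; Sinha, 2026).

For i.i.d. data, mini-batches amortize the spectral computation. This fails for adversarial data. Freezing the predictions for $B$ rounds can multiply the regret by $\sqrt B$, because one observation can be repeated $B$ times (Weinberger and Ordentlich, 2002). We avoid this loss by expanding a matrix potential over a whole block and making three observations.

- The second-order term is a squared Euclidean norm. The local update in line 7 controls it without delay.
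- That term involves only $D$-sparse combinations of rows. A sketch of width about $D$ preserves all of them at once, so the adversary gains nothing by seeing the sketch.
- The higher-order terms are controlled by the operator norm of the block's gradient sum. Bounding this norm is the same problem on a shorter window, so the construction recurses.

The other ingredients are known. The potential $\operatorname{tr}e^{\boldsymbol H}$ comes from matrix exponentiated gradient (Tsuda et al., 2005), in the compensated form of (Foster et al., 2018). Gaussian sketches of a matrix exponential were used by (Arora and Kale, 2007). The extension to all sparse vectors is the restricted isometry argument of (Baraniuk et al., 2008). The treatment of clipping and the addition of several predictors follow (Cutkosky and Orabona, 2018; Cutkosky, 2019). Rebuilding on geometric time scales goes back to (Bentley and Saxe, 1980).

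The result has limits. The subpolynomial factor is large at practical sizes, and we report no experiments. We do not know whether regret and cost can both be brought within polylogarithmic factors. As in (Hazan et al., 2012), the predictions need not form a matrix of the comparison class.

## 2 Main Results

The adversary may see the whole state of the algorithm.

**H2.** *The pairs $(k_t,l_t)$ and the losses $f_t$ may depend on everything that precedes them, including all Gaussian matrices drawn so far. Each new $\boldsymbol\Omega$ is independent of everything that precedes it.*

Fix $T\ge2$ and $\Delta\in(0,1)$. With $C$ a sufficiently large absolute constant, set

$$\begin{gathered}\lambda_\ell=10\sqrt D\,(13\log T)^\ell,\qquad \eta_\ell=1/\lambda_{\ell-1},\qquad \Lambda=10\,(13\log T)^L,\\ \omega=1/(2LT^2),\qquad q=\lceil26\log T\rceil,\qquad r=\lceil CD\log(T/\Delta)\rceil.\end{gathered} \tag{6}$$

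Let $n_k$ and $n'_l$ count the rounds that use row $k$ and column $l$. Put $\boldsymbol P=\operatorname{diag}(\lceil n_k/D\rceil)$ and $\boldsymbol Q=\operatorname{diag}(\lceil n'_l/D\rceil)$, and define

$$\|\boldsymbol\theta\|_{(D)}:=\|\boldsymbol P^{1/2}\boldsymbol\theta\,\boldsymbol Q^{1/2}\|_{\sigma,1}. \tag{7}$$

This is a version of the smoothed weighted trace norm of (Foygel et al., 2011). It is at most $\|\boldsymbol\theta\|_{\sigma,1}$ if no row or column is used more than $D$ times.

**Theorem 1.** *Run Algorithm 1 with the constants (6), under H1 and H2. With probability at least $1-\Delta$,*

$$\|\boldsymbol A([T])\|_{\sigma,\infty}\le\Lambda\sqrt D\qquad\text{and}\qquad\sum_{t=1}^Tg_tp_t\le1, \tag{8}$$

*and, simultaneously for all $\boldsymbol\theta\in[-1,1]^{m_1\times m_2}$,*

$$\mathcal R_T(\boldsymbol\theta)\le1+\Lambda\sqrt D\,\|\boldsymbol\theta\|_{(D)}. \tag{9}$$

*In the worst case, every round costs*

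$$\mathcal O\big(D\,L\,T^{1/L}\log T\,\log(T/\Delta)\big). \tag{10}$$

*The bounds (8) and (10) remain valid if line 6 is replaced by any rule with $|g_t|\le1$ and $g_tp_t\ge-1$.*

For fixed $L$, the factor $\Lambda$ is polylogarithmic and the cost is $DT^{1/L}$ up to logarithms. The choice

$$L=\Big\lceil\sqrt{\log T/\log(13\log T)}\,\Big\rceil \tag{11}$$

makes both $\Lambda$ and $T^{1/L}$ at most $\exp(\mathcal O(\sqrt{\log T\log\log T}))$. Whenever we write $T^{o(1)}$, we use (11) and assume $\Delta\ge T^{-\mathcal O(1)}$.

**Remark 1.** *To assess the bounds, take $T\ge d$ and $D=\lceil T/d\rceil$. Proposition 1 below gives regret at most $1+3\Lambda\gamma\sqrt{dT}$ against matrices of max-norm at most $\gamma$, for all $\gamma$ at once.*

*For $1\le\gamma^2\le m$, this class contains every sign matrix supported on $\lfloor\gamma^2\rfloor$ given rows, or on as many given columns. It therefore has order $\gamma^2d$ free entries. Linear losses with random signs on these entries force regret $\Omega(\gamma\sqrt{dT})$ on every learner once $T\ge\gamma^2d$.*

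*As for the cost, the scores (5) available before a round form a matrix of rank at most $2Lr=(T/d)T^{o(1)}$. By Proposition 4, a factor model with the same regret needs rank at least $\min\{(T/d)T^{-o(1)},m/144\}$. For $T\le dm$, a complete round of MS thus costs about as much as the single inner product by which such a model predicts. This lower bound concerns factor models only.*

*Proof.* We use three properties of (2), valid for every set $S$ of rounds:

- $\boldsymbol N(S)$ is diagonal with entries in $[0,D]$.
- Each column of $\boldsymbol A(S)$ has at most $D$ nonzero entries.
- $\boldsymbol A(S)=\begin{pmatrix}\boldsymbol 0&\boldsymbol G\\\boldsymbol G^\top&\boldsymbol 0\end{pmatrix}$ for some $T\times T$ matrix $\boldsymbol G$. Its largest eigenvalue and its operator norm both equal $\|\boldsymbol G\|_{\sigma,\infty}$.

**One block:** Call a sketch $\boldsymbol V$ *accurate* for $\boldsymbol H$ if, with $\boldsymbol X=e^{\boldsymbol H}$,

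$$\big|\|\boldsymbol V^\top\boldsymbol x\|_2^2-\boldsymbol x^\top\boldsymbol X\boldsymbol x\big|\le\tfrac12\,\boldsymbol x^\top\boldsymbol X\boldsymbol x\quad\text{for all $\boldsymbol x$ with at most $D$ nonzero entries}, \tag{12}$$

$$\big|\langle\boldsymbol v_i,\boldsymbol v_j\rangle-\boldsymbol X_{ij}\big|\le\frac{\boldsymbol X_{ii}+\boldsymbol X_{jj}}{4\sqrt D}\quad\text{for all }i\ne j. \tag{13}$$

**Lemma 1.** *If $\boldsymbol H$ is symmetric and $\|\boldsymbol H\|_{\sigma,\infty}\le7\log T$, then the sketch (4) is accurate with probability at least $1-\Delta/(LT)$.*

*Proof.* See Appendix A. □

The next lemma is deterministic. It shows that the scores account for the whole change of the potential during a block, although the sketch is not updated.

**Lemma 2.** *Let $S$ be an initial segment of a block in a track of level $\ell$. Suppose that the sketch of the block is accurate for its matrix $\boldsymbol H$, and that $\eta_\ell\|\boldsymbol A(S)\|_{\sigma,\infty}\le1$. Then*

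$$\operatorname{tr}\exp\Big(\boldsymbol H+\eta_\ell\boldsymbol A(S)-\frac{\boldsymbol N(S)}{4D}\Big)\le\operatorname{tr}e^{\boldsymbol H}+\sum_{s\in S}g_sc_s^\ell. \tag{14}$$

*Proof.* Drop the index $\ell$. Write $\boldsymbol B=\boldsymbol A(S)$, $\boldsymbol N=\boldsymbol N(S)$, $\boldsymbol X=e^{\boldsymbol H}$ and $\boldsymbol Y=\eta\boldsymbol B-\boldsymbol N/(4D)$. Put

$$\chi:=\operatorname{tr}(\boldsymbol X\boldsymbol N)=\sum_{s\in S}(\boldsymbol X_{i_si_s}+\boldsymbol X_{j_sj_s})\ge0.$$

We have $\boldsymbol Y\preceq\boldsymbol I$, and $e^x\le1+x+x^2$ for $x\le1$. Hence $e^{\boldsymbol Y}\preceq\boldsymbol I+\boldsymbol Y+\boldsymbol Y^2$. Since $(\eta\boldsymbol B+\boldsymbol N/(4D))^2\succeq\boldsymbol 0$ and $\boldsymbol N^2\preceq D\boldsymbol N$,

$$\boldsymbol Y^2\preceq2\eta^2\boldsymbol B^2+\frac{\boldsymbol N^2}{8D^2}\preceq2\eta^2\boldsymbol B^2+\frac{\boldsymbol N}{8D}.$$

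The Golden-Thompson inequality states that $\operatorname{tr}e^{\boldsymbol H+\boldsymbol Y}\le\operatorname{tr}(e^{\boldsymbol H}e^{\boldsymbol Y})$ for symmetric matrices (Bhatia, 1997, Section IX.3). It gives

$$\operatorname{tr}e^{\boldsymbol H+\boldsymbol Y}\le\operatorname{tr}\boldsymbol X+\eta\operatorname{tr}(\boldsymbol X\boldsymbol B)+2\eta^2\operatorname{tr}(\boldsymbol X\boldsymbol B^2)-\frac{\chi}{8D}. \tag{15}$$

For the first-order term, (13) and $|g_s|\le1$ give

$$\operatorname{tr}(\boldsymbol X\boldsymbol B)=2\sum_{s\in S}g_s\boldsymbol X_{i_sj_s}\le2\sum_{s\in S}g_s\langle\boldsymbol v_{i_s},\boldsymbol v_{j_s}\rangle+\frac{\chi}{2\sqrt D}. \tag{16}$$

For the second-order term, apply (12) to each column of $\boldsymbol B$:

$$\operatorname{tr}(\boldsymbol X\boldsymbol B^2)=\sum_a(\boldsymbol B\boldsymbol e_a)^\top\boldsymbol X(\boldsymbol B\boldsymbol e_a)\le2\sum_a\|\boldsymbol V^\top\boldsymbol B\boldsymbol e_a\|_2^2=2\|\boldsymbol B\boldsymbol V\|_2^2. \tag{17}$$

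By line 7, $\boldsymbol B\boldsymbol V$ is the value of $\boldsymbol U$ after the rounds in $S$. Round $s$ increases $\|\boldsymbol U\|_2^2$ by

$$2g_sw_s+g_s^2\big(\|\boldsymbol v_{i_s}\|_2^2+\|\boldsymbol v_{j_s}\|_2^2\big),\qquad w_s:=\langle\boldsymbol u_{i_s},\boldsymbol v_{j_s}\rangle+\langle\boldsymbol v_{i_s},\boldsymbol u_{j_s}\rangle,$$

where the rows of $\boldsymbol U$ are taken before the update, as in (5). By (12), $\|\boldsymbol v_i\|_2^2\le\frac32\boldsymbol X_{ii}$. Therefore

$$\|\boldsymbol B\boldsymbol V\|_2^2\le2\sum_{s\in S}g_sw_s+\tfrac32\chi. \tag{18}$$

Substituting (16)–(18) in (15), we obtain

$$\operatorname{tr}e^{\boldsymbol H+\boldsymbol Y}\le\operatorname{tr}\boldsymbol X+\sum_{s\in S}g_s\big(2\eta\langle\boldsymbol v_{i_s},\boldsymbol v_{j_s}\rangle+8\eta^2w_s\big)+\chi\Big(\frac{\eta}{2\sqrt D}+6\eta^2-\frac1{8D}\Big).$$

The middle sum is $\sum_{s\in S}g_sc_s$. Since $\eta\le1/(10\sqrt D)$, the last bracket is at most $(0.05+0.06-0.125)/D<0$. □

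**Spectral bound:** There are at most $LT$ nonempty tracks and at most $LT$ sketches. Each $\boldsymbol\Omega$ is drawn after its matrix $\boldsymbol H$ is determined. By H2, Lemma 1 and a union bound, the following event has probability at least $1-\Delta$: every sketch whose matrix satisfies $\|\boldsymbol H\|_{\sigma,\infty}\le7\log T$ is accurate. We work on this event.

Line 6 ensures $g_tp_t\ge g_t\hat y_t\ge-1$. Apart from $|g_t|\le1$, this is the only property of $g_t$ used to prove (8).

We show by induction on $t$ that, for every level $\ell$ and every track $\mathcal T$ of that level,

$$\|\boldsymbol A(\mathcal T\cap[t])\|_{\sigma,\infty}\le6\lambda_{\ell-1}\log T. \tag{19}$$

Note that (19) at time $t$ implies

$$\|\boldsymbol A(I\cap[t])\|_{\sigma,\infty}\le\lambda_\ell-1\qquad\text{for every $\ell$-window $I$},\quad0\le\ell\le L. \tag{20}$$

For $\ell\ge1$, the window is the union of two tracks, and $12\lambda_{\ell-1}\log T\le\lambda_\ell-1$. For $\ell=0$, it is a single round, and $1\le\lambda_0-1$.

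The claim is trivial for $t=0$. Suppose that it holds at all times before $t$. Let $I$ be a block that has opened by time $t$, in a track of level $\ell$. Its sketch was built from $\boldsymbol 0$ or from a matrix (3) at an earlier time. That matrix has norm at most $6\log T+\frac14\le7\log T$, so the sketch is accurate. Moreover, $I$ is an $(\ell-1)$-window, and one round changes the operator norm by at most $1$. Thus (20) at time $t-1$ gives

$$\|\boldsymbol A(I\cap[t])\|_{\sigma,\infty}\le\lambda_{\ell-1}=1/\eta_\ell.$$

Lemma 2 therefore applies to $S=I\cap[t]$ for every such block. Chaining (14) along the blocks of a track, starting from $\operatorname{tr}e^{\boldsymbol 0}=2T$, gives

$$\operatorname{tr}e^{\boldsymbol H_t(\mathcal T)}\le2T+\sum_{s\in\mathcal T\cap[t]}g_sc_s^\ell.$$

Now sum over all nonempty tracks of all levels and multiply by $\omega$. Each round lies in one track per level, and $\omega\cdot2T\cdot LT=1$. Hence

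$$\omega\sum_{\mathcal T}\operatorname{tr}e^{\boldsymbol H_t(\mathcal T)}\le1-\sum_{s\le t}g_sp_s\le1+T. \tag{21}$$

All terms on the left are positive. So every eigenvalue of every $\boldsymbol H_t(\mathcal T)$ is at most $\log(2LT^2(T+1))\le\log(3T^4)$. Since $\eta_\ell\boldsymbol A(\mathcal T\cap[t])\preceq\boldsymbol H_t(\mathcal T)+\frac14\boldsymbol I$, we get

$$\eta_\ell\|\boldsymbol A(\mathcal T\cap[t])\|_{\sigma,\infty}\le\log(3T^4)+\tfrac14\le6\log T,$$

where the last step uses $T\ge2$. This proves (19).

The only $L$-window is $[T]$, so (20) gives the first part of (8). The second part follows from (21) at $t=T$, whose left side is positive.

**Regret bound:** For every $y\in[-1,1]$,

$$f_t(\hat y_t)-f_t(y)\le g_t'(\hat y_t-y)\le g_t(p_t-y). \tag{22}$$

The first inequality is convexity. The second is immediate when $g_t'(p_t-\hat y_t)\ge0$. Otherwise $g_t=0$, and either $\hat y_t=1$ with $g_t'<0$, or $\hat y_t=-1$ with $g_t'>0$. In both cases $g_t'(\hat y_t-y)\le0$.

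Let $\boldsymbol J_1\in\{0,1\}^{T\times m_1}$ have a one at $(i,k)$ exactly when $i$ is a copy of row $k$ that was used. Define $\boldsymbol J_2$ in the same way for columns. Then $\boldsymbol J_1^\top\boldsymbol J_1=\boldsymbol P$ and $\boldsymbol J_2^\top\boldsymbol J_2=\boldsymbol Q$. By polar decomposition, $\|\boldsymbol J_1\boldsymbol\theta\boldsymbol J_2^\top\|_{\sigma,1}=\|\boldsymbol\theta\|_{(D)}$.

Let $\boldsymbol G$ be the off-diagonal block of $\boldsymbol A([T])$. Summing (22) with $y=\boldsymbol\theta_{k_t,l_t}$ and using (8),

$$\mathcal R_T(\boldsymbol\theta)\le\sum_{t=1}^Tg_tp_t-\langle\boldsymbol G,\boldsymbol J_1\boldsymbol\theta\boldsymbol J_2^\top\rangle\le1+\Lambda\sqrt D\,\|\boldsymbol\theta\|_{(D)}.$$

**Cost bound:** We store only the counters, entries and rows that are in use, in balanced search trees. An access costs $\mathcal O(\log T)=\mathcal O(r)$, and resetting $\boldsymbol U^\ell$ means starting an empty tree. Given the sketches, lines 2–7 cost $\mathcal O(Lr)$.

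Consider a sketch for a track of level $\ell$. If copy $i$ has not yet appeared in the track, then row and column $i$ of $\boldsymbol H$ vanish. In that case $\boldsymbol v_i$ is row $i$ of $r^{-1/2}\boldsymbol\Omega$, and we generate it when it is first needed. Revealing these rows late does not change their law. In particular, the first block of a track needs no preparation.

The other rows involve $\mathcal O(b^\ell)$ copies and $\mathcal O(b^\ell)$ nonzero entries of $\boldsymbol H$. Horner's rule computes them in $\mathcal O(qrb^\ell)$ operations. Two consecutive blocks of a track are separated by a full block of $b^{\ell-1}$ rounds, during which $\boldsymbol H$ does not change. Spreading the computation over those rounds costs $\mathcal O(qrb)$ per round.

At most one sketch per level is being prepared at any time. The total per round is $\mathcal O(Lqrb)$, which is (10). □

## 3 Applications

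We now specialize Theorem 1 to three problems, always with the choice (11). The proofs are given in Appendix A.

### 3.1 Online collaborative filtering, max-cut and gambling

Let $\mathcal C(\beta,\tau)$ be the set of matrices $\boldsymbol\theta=\boldsymbol F_1\boldsymbol F_2^\top\in[-1,1]^{m_1\times m_2}$ such that every row of $\boldsymbol F_1$ and $\boldsymbol F_2$ has squared norm at most $\beta$, and $\|\boldsymbol F_1\|_2^2,\|\boldsymbol F_2\|_2^2\le\tau$. Every matrix with entries in $[-1,1]$ that is $(\beta,\tau)$-decomposable in the sense of (Hazan et al., 2012) lies in $\mathcal C(2\beta,\tau)$.

**Algorithm.** Run MS with $D=\lceil\beta T/\tau\rceil$.

**Proposition 1.** *Assume H1, H2 and $\beta\le\tau\le\beta T$. With probability at least $1-\Delta$,*

$$\sup_{\boldsymbol\theta\in\mathcal C(\beta,\tau)}\mathcal R_T(\boldsymbol\theta)\le1+3\Lambda\sqrt{\beta\tau T}. \tag{23}$$

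*Each round costs $(\beta T/\tau)\,T^{o(1)}$.*

The table lists the main cases and omits factors $T^{o(1)}$. Its last column is the cost of a round at the horizon where the average regret reaches $\varepsilon$.

| Comparison class | $\beta$ | $\tau$ | Regret | Cost per round | Cost at accuracy $\varepsilon$ |
|---|---|---|---|---|---|
| Max-norm at most $\gamma$ | $\gamma$ | $\gamma d$ | $\gamma\sqrt{dT}$ | $T/d$ | $\gamma^2/\varepsilon^2$ |
| Rank at most $\rho$ | $\sqrt\rho$ | $d\sqrt\rho$ | $\sqrt{\rho dT}$ | $T/d$ | $\rho/\varepsilon^2$ |
| Cuts (online max-cut) | $1$ | $d$ | $\sqrt{dT}$ | $T/d$ | $1/\varepsilon^2$ |
| Rankings (online gambling) | $\mathcal O(\log d)$ | $\beta d$ | $\sqrt{dT}$ | $T/d$ | $1/\varepsilon^2$ |
| Trace norm at most $R$ | $\sqrt d$ | $R$ | $\sqrt{R\sqrt d\,T}$ | $T\sqrt d/R$ | $d/\varepsilon^2$ |

The second row uses the bound $\gamma_2(\boldsymbol\theta)\le\sqrt{\operatorname{rank}\boldsymbol\theta}$ for entries in $[-1,1]$ (Linial et al., 2007). Cut matrices are sign matrices of rank one, and the factorization of rankings is in (Hazan et al., 2012).

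For the last row, split the singular value decomposition evenly between $\boldsymbol F_1$ and $\boldsymbol F_2$. Row $k$ of $\boldsymbol F_1$ then has squared norm $[(\boldsymbol\theta\boldsymbol\theta^\top)^{1/2}]_{kk}\le[\boldsymbol\theta\boldsymbol\theta^\top]_{kk}^{1/2}\le\sqrt d$, and likewise for $\boldsymbol F_2$.

**Remark 2.** *The bound (23) matches the regret $\mathcal O(\sqrt{\beta\tau T\log d})$ of (Hazan et al., 2012) up to $T^{o(1)}$. The first four rows use the same $D$, so one run covers them all. In the last row the cost depends on $d$, because a trace-norm bound allows much of the matrix to sit on a few rows and columns.*

### 3.2 Exponential family matrix completion

We take the observation model of (Lafond et al., 2015), but let the sampled entry depend arbitrarily on the past. Given the past and $(k_t,l_t)$, the response $Y_t$ has density $\exp(yx-\psi(x))$ with respect to a base measure, where $x=\bar{\boldsymbol\theta}_{k_t,l_t}$. Write $\xi_t=Y_t-\psi'(\bar{\boldsymbol\theta}_{k_t,l_t})$ for the centered noise.

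**A1.** *The entries of $\bar{\boldsymbol\theta}$ lie in $[-1,1]$, and $\psi''\le\bar\sigma^2$ on that interval. The conditional expectation of $\exp(|\xi_t|/\nu)$ is at most $e$.*

**Algorithm.** Let $K=2\bar\sigma^2+\nu\log(eT/\Delta)$. Give MS the loss $f_t(x)=(\psi(x)-Y_tx)/K$ if it is $1$-Lipschitz on $[-1,1]$, and the zero loss otherwise.

Let $\mathrm{KL}_t$ be the Kullback-Leibler divergence from the law of $Y_t$ to the law with parameter $\hat y_t$.

**Proposition 2.** *Assume A1 and H2. With probability at least $1-3\Delta$,*

$$\frac1T\sum_{t=1}^T\mathrm{KL}_t\le K\Big(\frac{\Lambda\sqrt D}{T}\|\bar{\boldsymbol\theta}\|_{(D)}+\frac7{\sqrt T}\Big). \tag{24}$$

*If the sampling is i.i.d. uniform and $D=T\wedge\lceil2T/m+\log_2(d/\Delta)\rceil$, then $\|\bar{\boldsymbol\theta}\|_{(D)}\le\|\bar{\boldsymbol\theta}\|_{\sigma,1}$ with probability at least $1-\Delta$.*

**Remark 3.** *For uniform sampling, $T\ge d$ and $\|\bar{\boldsymbol\theta}\|_{\sigma,1}\le R$, the first term of (24) is $R/\sqrt{mT}$ up to $T^{o(1)}$. This is the rate that (Lafond et al., 2015) obtain without an interior point assumption. Their bound concerns the last iterate and does not need bounded entries. Ours concerns the average, and a round costs $(T/m)T^{o(1)}$ in place of a singular vector computation on all the data.*

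### 3.3 Mistake bounds for binary matrices

Suppose that an unbounded stream of entries carries labels $y_t\in\{-1,1\}$. Assume that some real matrix with $\gamma_2(\boldsymbol\theta)\le\gamma$ satisfies $y_t\boldsymbol\theta_{k_t,l_t}\ge1$ for all $t$.

**Algorithm.** Let $T$ be the least multiple of $d$ with $T>4\Lambda^2\gamma^2d$, where $\Lambda$ is evaluated at $T$. Set $D=T/d$. For each observation:

1. Compute the score (5) and predict its sign.
2. If the prediction is wrong, complete a round of MS with $g_t=-y_t$.
3. If it is right, discard the observation without advancing any counter.

**Proposition 3.** *Assume H2. With probability at least $1-\Delta$, the total number of mistakes is less than $T=(\gamma^2d)^{1+o(1)}$. Each observation costs $\gamma^2(\gamma^2d)^{o(1)}$.*

**Remark 4.** *The algorithm of (Herbster et al., 2016) makes $\mathcal O(\gamma^2d\log d)$ mistakes and recomputes a $d\times d$ matrix exponential at each update. For constant $\gamma$, Proposition 3 gives $d^{1+o(1)}$ mistakes at a cost of $d^{o(1)}$ per observation.*

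## References

Allen-Zhu, Z. and Li, Y. (2017). Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. *ICML*.

Alon, N. (1995). Tools from higher algebra. In *Handbook of Combinatorics*. Elsevier.

Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28(3):253–263.

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Carmon, Y., Duchi, J. C., Sidford, A., and Tian, K. (2019). A rank-1 sketch for matrix multiplicative weights. *COLT*.

Cesa-Bianchi, N. and Shamir, O. (2011). Efficient online learning via randomized rounding. *NIPS*.

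Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

Cutkosky, A. (2019). Combining online learning guarantees. *COLT*.

Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. Elsevier.

Foster, D. J., Rakhlin, A., and Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. *COLT*.

Foygel, R., Salakhutdinov, R., Shamir, O., and Srebro, N. (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*.

Garber, D., Hazan, E., and Ma, T. (2015). Online learning of eigenvectors. *ICML*.

Hazan, E. and Kale, S. (2012). Projection-free online learning. *ICML*.

Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.

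Herbster, M., Pasteris, S., and Pontil, M. (2016). Mistake bounds for binary matrix completion. *NIPS*.

Jin, C., Kakade, S. M., and Netrapalli, P. (2016). Provable efficient online matrix completion via non-convex stochastic gradient descent. *NIPS*.

Lafond, J., Wai, H.-T., and Moulines, E. (2015). Convergence analysis of a stochastic projection-free algorithm. *CoRR*, abs/1510.01171v1.

Linial, N., Mendelson, S., Schechtman, G., and Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica*, 27(4):439–463.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. *NIPS*.

Recht, B. and Ré, C. (2013). Parallel stochastic gradient algorithms for large-scale matrix completion. *Math. Program. Comput.*, 5(2):201–226.

Sinha, M. (2026). Lower bounds for linear-oracle online learning. *CoRR*, abs/2609.38375.

Srebro, N., Alon, N., and Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*.

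Tsuda, K., Rätsch, G., and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6:995–1018.

Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. (2026). An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. *CoRR*, abs/2610.37845.

Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 48(7):1959–1976.

## A Additional Results

### Proof of Lemma 1

For $|x|\le7\log T$, Taylor's theorem and $n!\ge(n/e)^n$ give

$$|\phi(x)e^{-x/2}-1|\le e^{|x|}\Big(\frac{e|x|}{2(q+1)}\Big)^{q+1}\le T^7e^{-(q+1)}\le T^{-19}.$$

Here we used $q+1\ge26\log T$ and $7e/52<1/e$. Since $3T^{-19}\le1/(100\sqrt D)$, it follows that

$$\big|\|\phi(\boldsymbol H)\boldsymbol x\|_2^2-\boldsymbol x^\top\boldsymbol X\boldsymbol x\big|\le\frac{\boldsymbol x^\top\boldsymbol X\boldsymbol x}{100\sqrt D}\qquad\text{for all }\boldsymbol x. \tag{25}$$

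We use the following bound (Davidson and Szarek, 2001, Theorem II.13). If a standard Gaussian matrix has $r$ rows and at most $s\le r$ columns, all its singular values lie within $\sqrt s+z$ of $\sqrt r$ with probability at least $1-2e^{-z^2/2}$.

Take $s\in\{2,D\}$. As $\boldsymbol x$ ranges over the vectors with at most $s$ nonzero entries, $\phi(\boldsymbol H)\boldsymbol x$ ranges over at most $(2T)^s$ subspaces of dimension at most $s$. Apply the bound to the restriction of $\boldsymbol\Omega^\top$ to each subspace, with

$$z^2=2s\log(2T)+2\log(4LT/\Delta).$$

The total failure probability over both values of $s$ is at most $\Delta/(LT)$.

Since $L\le T$, we have $\sqrt s+z=\mathcal O(\sqrt{s\log(T/\Delta)})$. For $C$ large enough, $(\sqrt s+z)/\sqrt r\le\frac1{20}\sqrt{s/D}$. Then $\|\boldsymbol V^\top\boldsymbol x\|_2^2$ equals $\|\phi(\boldsymbol H)\boldsymbol x\|_2^2$ up to a relative error of $0.15\sqrt{s/D}$. Together with (25), this gives

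$$\big|\|\boldsymbol V^\top\boldsymbol x\|_2^2-\boldsymbol x^\top\boldsymbol X\boldsymbol x\big|\le\tfrac14\sqrt{s/D}\;\boldsymbol x^\top\boldsymbol X\boldsymbol x \tag{26}$$

for all $\boldsymbol x$ with at most $s$ nonzero entries.

The case $s=D$ implies (12). For (13), apply the case $s=2$ to $\boldsymbol e_i+\boldsymbol e_j$ and $\boldsymbol e_i-\boldsymbol e_j$ and subtract:

$$4\big|\langle\boldsymbol v_i,\boldsymbol v_j\rangle-\boldsymbol X_{ij}\big|\le\tfrac14\sqrt{2/D}\cdot2(\boldsymbol X_{ii}+\boldsymbol X_{jj})\le\frac{\boldsymbol X_{ii}+\boldsymbol X_{jj}}{\sqrt D}.\qquad\square$$

### Proof of Proposition 1

We have $\lceil n_k/D\rceil\le1+n_k/D$ and $\sum_kn_k=T$. Hence $\|\boldsymbol P^{1/2}\boldsymbol F_1\|_2^2\le\tau+\beta T/D$, and the same holds for $\boldsymbol Q^{1/2}\boldsymbol F_2$. Therefore

$$\|\boldsymbol\theta\|_{(D)}\le\|\boldsymbol P^{1/2}\boldsymbol F_1\|_2\,\|\boldsymbol Q^{1/2}\boldsymbol F_2\|_2\le\tau+\beta T/D. \tag{27}$$

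This step does not use the bound on the entries of $\boldsymbol\theta$.

The assumptions give $D\in[T]$ and $\beta T/\tau\le D\le2\beta T/\tau$. So $\sqrt D\,\|\boldsymbol\theta\|_{(D)}\le2\sqrt{2\beta\tau T}$, and Theorem 1 gives both claims. □

### Proof of Proposition 2

By Markov's inequality and a union bound, $|\xi_t|\le\nu\log(eT/\Delta)$ for all $t$ with probability at least $1-\Delta$. On this event $|\psi'(x)-Y_t|\le K$ on $[-1,1]$, so the zero loss is never substituted.

Put $\delta_t=\hat y_t-\bar{\boldsymbol\theta}_{k_t,l_t}\in[-2,2]$. In an exponential family,

$$\mathrm{KL}_t=\psi(\hat y_t)-\psi(\bar{\boldsymbol\theta}_{k_t,l_t})-\psi'(\bar{\boldsymbol\theta}_{k_t,l_t})\,\delta_t.$$

On the event above, it follows that

$$\sum_{t=1}^T\mathrm{KL}_t=K\,\mathcal R_T(\bar{\boldsymbol\theta})+M,\qquad M:=\sum_{t=1}^T\xi_t\delta_t. \tag{28}$$

The noise is conditionally centered. Expanding the exponential and using A1 shows that the conditional expectation of $e^{a\xi_t}$ is at most $1+e\,a^2\nu^2$ whenever $|a|\le1/\nu$. Since $\delta_t$ is fixed before $Y_t$ is drawn, we may take $a=\delta_t/(2\nu\sqrt T)$. This gives

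$$\mathbb E\exp\big(M/(2\nu\sqrt T)\big)\le(1+e/T)^T\le e^e.$$

Thus $M\le2\nu\sqrt T(e+\log(1/\Delta))\le6K\sqrt T$ with probability at least $1-\Delta$. Combining this with (9) and (28) proves (24).

Under uniform sampling, each row or column count $n$ is binomial with mean at most $T/m$. Hence $\mathbb E\,2^n\le e^{T/m}\le2^{2T/m}$. By Markov's inequality, $n$ exceeds $2T/m+\log_2(d/\Delta)$ with probability at most $\Delta/d$. With probability at least $1-\Delta$, all counts are therefore at most $D$, and $\boldsymbol P,\boldsymbol Q\preceq\boldsymbol I$. □

### Proof of Proposition 3

Since $\Lambda=T^{o(1)}$, the integer $T$ exists and equals $(\gamma^2d)^{1+o(1)}$.

Index the rounds of MS by the mistakes. In each of them $g_tp_t=-y_tp_t\ge0$, so the last sentence of Theorem 1 applies. Discarded observations reveal only information that H2 already gives to the adversary.

Work on the event used in the proof of Theorem 1, and suppose that $T$ mistakes occur. By (8), and by (27) with $\beta=\gamma$ and $\tau=\gamma d$,

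$$T\le-\sum_{t=1}^Tg_t\boldsymbol\theta_{k_t,l_t}\le\Lambda\sqrt D\,\gamma\,(d+T/D)=2\Lambda\gamma\sqrt{dT}<T.$$

This is a contradiction. The cost follows from (10) with $D=T/d$. □

The last result supports Remark 1. It uses the sign-pattern counting argument that (Srebro et al., 2004) applied to collaborative prediction.

**Proposition 4.** *Let $\rho\ge1$ be an integer with $144\rho\le m$. Consider any randomized learner that fixes a matrix $\boldsymbol Z_t$ of rank at most $\rho$ before round $t$, and predicts a number with the same sign as $[\boldsymbol Z_t]_{k_t,l_t}$. There is a matrix $\boldsymbol\theta\in[-1,1]^{m_1\times m_2}$ with $\gamma_2(\boldsymbol\theta)\le1$, and an i.i.d. sequence satisfying H1, such that*

$$\mathbb E\,\mathcal R_T(\boldsymbol\theta)\ge\frac{T}{48\sqrt\rho}.$$

*Proof.* A family of $M$ real polynomials of degree at most $2$ in $N\le M$ variables has at most $(16eM/N)^N$ sign patterns in $\{-1,0,1\}^M$ (Alon, 1995).

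Let $s=144\rho$. The entries of an $s\times s$ matrix of rank at most $\rho$ are $s^2$ quadratic polynomials in $2s\rho=s^2/72$ variables. Such matrices therefore have at most $(1152e)^{s^2/72}<e^{s^2/8}$ sign patterns.

By Hoeffding's inequality, a uniformly random $\boldsymbol S\in\{-1,1\}^{s\times s}$ differs from a given pattern in fewer than $s^2/4$ entries with probability at most $e^{-s^2/8}$. So some $\boldsymbol S$ differs from each of these patterns in at least $s^2/4$ entries.

Let $\boldsymbol\theta$ equal $\boldsymbol S/\sqrt s$ on $[s]\times[s]$ and zero elsewhere. Its rows have norm at most $1$, so $\gamma_2(\boldsymbol\theta)\le1$. Draw $(k_t,l_t)$ uniformly from $[s]\times[s]$, and let $f_t(x)=|x-\boldsymbol\theta_{k_t,l_t}|$.

The matrix $\boldsymbol\theta$ has zero loss. Given $\boldsymbol Z_t$, the prediction has the wrong sign with probability at least $1/4$, and then its loss is at least $1/\sqrt s$. The expected regret is at least $T/(4\sqrt s)=T/(48\sqrt\rho)$. □
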